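\documentclass[11pt, a4paper]{article}

\usepackage[a4paper, top=2.5cm, bottom=2.5cm, left=2cm, right=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clm}{clm}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
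\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\title{\textbf{Calmness Modulus of Convex Constraint Systems from Nominal Derivatives: Undecidability in Class $\cC^r$ and Exact Formulas in Class $\cC^\infty$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent A formula for the calmness modulus of an inequality system in terms of its nominal derivatives of order at most $k$ can be valid only for those data that determine the modulus. We ask whether such data can be recognized, for convex $\cC^r$ systems satisfying the weak Slater condition. For $2\le k\le r\le\infty$, we prove that an algorithm for this task exists if and only if $r=\infty$.

\noindent For finite $r$, the question is undecidable already for the data of convex quadratic systems in $r+14$ variables. Moreover, the best lower estimate of the modulus allowed by the data cannot be computed within any constant factor. The obstruction is the extension problem for maps into the $2$-sphere.

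\noindent For $r=\infty$, we give finite-dimensional formulas for the least and the greatest modulus compatible with the data. Both are computable semialgebraic functions of the data, and both are attained by locally algebraic systems.
\end{abstract}

\noindent \textbf{Keywords:} Calmness modulus, Convex inequality systems, Point-based formulas, Undecidability, Artin approximation.
\medskip

\noindent \textbf{Mathematics Subject Classification (2020):} 90C31, 49K40, 90C25, 03D35, 14P20.

\section{Introduction}

The calmness modulus of a constraint system measures how far a feasible point can move from the nominal feasible set, per unit of perturbation of the right-hand side. It is the local counterpart of Hoffman's constant \cite{Hoffman52}, and in the convex case the sharp Hoffman constant is a supremum of calmness moduli \cite{CCP22}. Its definition involves all points near the nominal one. Much work has therefore gone into \emph{point-based} expressions, which use only the derivatives of the constraints at the nominal point. The closest contributions are the following.
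\begin{itemize}
\item C\'anovas, L\'opez, Parra and Toledo \cite{CLPT14} obtained an exact formula for linear systems.
\item C\'anovas, Henrion, L\'opez and Parra \cite{CHLP16}, Li, Meng and Yang \cite{LMY18}, and Eberhard, Roshchina and Sang \cite{ERS19} obtained first-order lower and upper estimates for smooth systems. These estimates need not agree.
\item Gfrerer \cite{Gfrerer11} gave first- and second-order conditions for the modulus to be finite, and studied in what sense they are the best possible.
\item Camacho \cite{Camacho26} proposed to remove the gap for convex $\cC^2$ systems by selecting index sets according to the nominal Hessians.
\end{itemize}

The last paper is our starting point. Its formula \cite[Theorem 3.5]{Camacho26} cannot hold for all convex $\cC^2$ systems. Indeed, the systems
\begin{equation}\label{eq: first example}
\{x_1\le 0,\ \tfrac12x_1\le0\}\qquad\text{and}\qquad\{x_1\le0,\ \tfrac12x_1+x_2^4\le0\}
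\end{equation}
have the same gradients and Hessians at the origin, while their moduli are $1$ and $2$. A higher even power does the same for derivatives of any given order. Two questions then remain. Which nominal data do determine the modulus? For the other data, what are the best possible point-based estimates? The first is a question of sufficiency of jets, in the tradition of \cite{Kuo72}.

We work under the usual qualification of convex programming, namely that some feasible point satisfies all non-affine constraints strictly. For derivatives of any order $k\ge2$, the answer depends on the smoothness class. In class $\cC^r$ with $k\le r<\infty$, no algorithm recognizes the data that determine the modulus, and no algorithm approximates the best lower estimate within a constant factor. In particular, the formula of \cite{Camacho26} has no complete repair: any checkable hypothesis under which a second-order formula is exact for convex $\cC^2$ systems excludes some data that do determine the modulus. In class $\cC^\infty$, on the other hand, both questions have exact and computable answers.

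The negative result rests on the undecidability of the extension problem, due to \v{C}adek, Kr\v{c}\'al, Matou\v{s}ek, Vok\v{r}\'inek and Wagner \cite{CKMVW14}. Franek and Kr\v{c}\'al \cite{FK15} related that problem to zeros of maps that survive perturbation. Our contribution is a convex system whose calmness modulus detects such zeros. The positive result combines Artin approximation \cite{Artin69} with the ultraproduct method of Becker, Denef, Lipshitz and van den Dries \cite{BDLD79}. These tools concern equations, so we have to adapt them to inequalities and to preserve convexity.

Section \ref{sec: preliminaries} fixes the notation and collects the tools. Section \ref{sec: main} contains the main results: Theorem \ref{thm: finite} and Corollary \ref{cor: undecidable} for finite smoothness, and Theorem \ref{thm: infinite} for infinite smoothness. It ends with examples. Section \ref{sec: conclusion} discusses the scope of the results.

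\section{Preliminaries}\label{sec: preliminaries}

Let $T=\{1,\dots,m\}$ and $\cF(b)=\{x\in\R^n: f_t(x)\le b_t,\ t\in T\}$. We use the Euclidean norm $\|\cdot\|$ for $x$ and the maximum norm for $b$. After translating and deleting inactive constraints, we may assume that the nominal pair is $(0,0)$ and that all constraints are active there. Accordingly, a \emph{system} is a map $f=(f_t)_{t\in T}\colon\R^n\to\R^m$ with $f(0)=0$. It is \emph{convex} if every $f_t$ is convex. With $f_{\max}:=\max_t f_t$ and $0/0:=0$, the calmness modulus of $\cF$ at $(0,0)$ is
\[
\clm f:=\limsup_{x\to0}\frac{\dist(x,\cF(0))}{\max\{f_{\max}(x),0\}}.
\]

For a $\cC^1$ system and a nonempty set $D\subseteq T$, put
\[
a_t:=\nabla f_t(0),\qquad \kappa_D:=\big[\dist(0,\conv\{a_t: t\in D\})\big]^{-1}\in(0,+\infty].
\]
Note that
\begin{equation}\label{eq: certificate}
a_t^\top d\ge1\ \text{ for all } t\in D\quad\Longrightarrow\quad\kappa_D\le\|d\|.
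\end{equation}
We call $D$ \emph{persistent} if there are points $x_\nu\to0$ with $f_t(x_\nu)=f_{\max}(x_\nu)>0$ for all $t\in D$. The family of persistent sets is denoted by $\cP(f)$. With $\max\emptyset:=0$, the known description of the modulus by outer limits of subdifferentials takes the following form.

\begin{theorem}[{\cite[Theorem 1]{KNT10}; see also \cite{LMY18}}]\label{thm: persistent}
Every convex $\cC^1$ system satisfies $\clm f=\max_{D\in\cP(f)}\kappa_D$.
\end{theorem}

For lower estimates it is enough that constraints be approximately active.

\begin{lemma}\label{lem: test}
Let $f$ be a $\cC^1$ system, $\lambda\in\R^m_+$ and $c>0$. Suppose that $x_\nu\to0$ and $\beta_\nu>0$ satisfy
\[
f_{\max}(x_\nu)\le\beta_\nu+o(\beta_\nu),\qquad \sum_t\lambda_tf_t(x_\nu)\ge c\beta_\nu+o(\beta_\nu).
\]
Then $\clm f\ge c/\|\sum_t\lambda_ta_t\|$.
\end{lemma}

\begin{proof}
The function $\sum_t\lambda_tf_t$ is nonpositive on $\cF(0)$, and the projections of $x_\nu$ onto $\cF(0)$ tend to $0$. By the mean value theorem, $c\beta_\nu+o(\beta_\nu)\le(\|\sum_t\lambda_ta_t\|+o(1))\dist(x_\nu,\cF(0))$.
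\end{proof}

Let $T_0$ be the set of indices that have a positive coefficient in some relation $\sum_t\lambda_ta_t=0$ with $\lambda\ge0$. Adding such relations gives one whose support is $T_0$. Hence
\[
L:=\{x: a_t^\top x\le0,\ t\in T_0\}=\{x: a_t^\top x=0,\ t\in T_0\},\qquad L^\perp=\cone\{a_t:t\in T_0\}.
\]
By Tucker's theorem of the alternative, there is a vector
\begin{equation}\label{eq: w}
w\in L\quad\text{with}\quad a_t^\top w>0\ \text{ for all }t\notin T_0.
\end{equation}
A convex system satisfies the \emph{weak Slater condition} if some point of $\cF(0)$ satisfies all non-affine constraints strictly. The argument for part (b) below is a standard one for convex error bounds; compare \cite{Li97}.

\begin{lemma}\label{lem: Slater}
Let $f$ be a convex $\cC^1$ system.
\begin{enumerate}[label=(\alph*)]
\item The weak Slater condition holds if and only if $f_t$ is linear for every $t\in T_0$. In this case $\clm f<+\infty$.
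\item If $\clm f<+\infty$, then replacing $f_t$ by $a_t^\top x$ for all $t\in T_0$ does not change the modulus.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $f_t(x)\ge a_t^\top x$, we have $\cF(0)\subseteq L$, and $f_t(x)=a_t^\top x=0$ for $x\in\cF(0)$ and $t\in T_0$.

(a) Necessity follows from the last identity. For sufficiency, use the point $-\theta w$ with small $\theta>0$. If $\kappa_D=+\infty$, a convex combination of the linear functions $f_t$, $t\in D\cap T_0$, vanishes identically. So $D$ is not persistent.

(b) Let $\tilde f$ be the new system. Each function $f_t-\tilde f_t$ is nonnegative and vanishes on $\cF(0)$, so its gradient also vanishes there. Take $\kappa>\clm f$ and $x'\notin\cF(0)$ near $0$. Let $x$ be the projection of $x'$ onto $\cF(0)$, and put $x_\theta=x+\theta(x'-x)$. As $\theta\downarrow0$,
\[
\theta\dist(x',\cF(0))\le\kappa f_{\max}(x_\theta)=\kappa\tilde f_{\max}(x_\theta)+o(\theta)\le\kappa\theta\tilde f_{\max}(x')+o(\theta).
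\]
Thus the two feasible sets agree near $0$, and $\clm\tilde f\le\kappa$. The inequality $\clm f\le\clm\tilde f$ follows from $\tilde f\le f$.
\end{proof}

We write $j^kf$ for the Taylor polynomial of order $k$ of $f$ at $0$.

\begin{definition}
\emph{Nominal data of order $k\ge1$} are a polynomial map $p\colon\R^n\to\R^m$ of degree at most $k$ with $p(0)=0$. For $k\le r\le\infty$, let $\cS^r(p)$ be the set of convex $\cC^r$ systems $f$ that satisfy the weak Slater condition and $j^kf=p$. Put
\[
\cK^r(p):=\{\clm f: f\in\cS^r(p)\}.
\]
We say that $p$ \emph{determines the modulus in class $\cC^r$} if $\cK^r(p)$ has exactly one element.
\end{definition}

\begin{remark}
The vectors $a_t$, the numbers $\kappa_D$ and the set $T_0$ depend only on $p$. So $\cK^r(p)$ is finite. When it is nonempty, its extreme elements are the best point-based estimates of order $k$. In that case, Lemma \ref{lem: Slater} shows that dropping the weak Slater condition can add only the value $+\infty$. For $k=1$, the least element is the modulus of the linearized system, whatever $r$ is \cite{ERS19}.
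\end{remark}

We next recall the topological input. For $q\ge2$, let
\[
\Sigma_q:=\Big\{y\in\R^q:\sum_iy_i=1,\ \min_iy_i=0\Big\},\qquad V:=\Big\{y\in\R^q:\sum_iy_i=0\Big\}.
\]
The set $\Sigma_q$ is the boundary of a simplex, hence a $(q-2)$-sphere. An \emph{instance} consists of a finite simplicial complex $X\subset\R^\ell$ with rational vertices, a subcomplex $Y$ that omits at least one vertex, and a simplicial map $\varphi\colon Y\to\Sigma_q$. It is \emph{extendable} if $\varphi$ has a continuous extension $X\to\Sigma_q$.

\begin{theorem}[{\cite[Theorem 1.1(a)]{CKMVW14}; see also \cite[Theorem 2.2]{FK15}}]\label{thm: extension}
For $q=4$ and $\ell=9$, no algorithm decides whether an instance is extendable.
\end{theorem}

The cited statement concerns abstract $4$-dimensional complexes. These embed in $\R^9$ by placing the vertices on the moment curve, and adding an isolated vertex does not affect extendability. The extendable instances are recursively enumerable, since one can search the iterated barycentric subdivisions of $X$ for a simplicial map whose restriction to $Y$ is a simplicial approximation of $\varphi$. Hence the non-extendable instances are not recursively enumerable.

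Finally, we need some real algebra. Besides Tarski's effective quantifier elimination and the transfer principle, we use the following results, in which $\K$ is a real closed field and $x=(x_1,\dots,x_n)$.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R: psatz} \emph{Formal Positivstellensatz} \cite[Proposition 4.4.1]{BCR98}. Let $c_0,\dots,c_s$ belong to a commutative ring. Suppose that no homomorphism into a real closed field makes $c_0>0$ and $c_1,\dots,c_s\ge0$. Then there is an identity $c_0^{2e}+\sum_j\xi_j^2\Pi_j=0$, where the sum is finite, the $\xi_j$ belong to the ring, and each $\Pi_j$ is a product of some of the $c_i$.
\item\label{R: Artin} \emph{Artin approximation} \cite[Theorem 1.10]{Artin69}. If finitely many polynomial equations with coefficients in $\K[x]$ have a solution in $\K[[x]]$, then they have a solution in algebraic power series that agrees with it to any prescribed order.
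\item\label{R: Nash} \emph{Nash germs} \cite[Section 8.1 and Theorem 8.4.4]{BCR98}. Taylor expansion identifies the ring of Nash (smooth semialgebraic) germs at $0\in\K^n$ with the ring of algebraic power series. Any $m$ Nash germs vanishing at $0$ are the first $m$ components of the implicit function $y(x)$ defined by a polynomial system $\Xi(x,y)=0$, where $\Xi(0,0)=0$ and $\nabla_y\Xi(0,0)$ is invertible.
\end{enumerate}
In \ref{R: Nash}, we say that the tuple of germs has \emph{size at most $N$} if $\Xi$ can be chosen with at most $N$ components, each of degree at most $N$.

The next lemma is a classical form of curve selection; see \cite[Chapter VII]{ABR96}. We include a proof because we need it over non-archimedean fields. The sign of a series in $\K[[\tau]]$ is the sign of its first nonzero coefficient.

\begin{lemma}\label{lem: curve}
Let $\phi$ be a homomorphism from $\K[[x]]$ into a real closed field, and let $c_0,\dots,c_s\in\K[[x]]$. There is $\gamma\in(\tau\K[[\tau]])^n$ such that $c_i\circ\gamma$ and $\phi(c_i)$ have the same sign for every $i$.
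\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being clear. Discard the zero series and make a linear change of variables. By Weierstrass preparation, $c_i=U_iZ_i$, where $U_i$ is a unit and $Z_i\in\K[[x']][x_n]$ is a Weierstrass polynomial, with $x'=(x_1,\dots,x_{n-1})$. Since $U_i/U_i(0)$ is a square, $U_i$ always has the sign of $U_i(0)$.

By quantifier elimination, the existence of a value $y$ of $x_n$ that gives prescribed signs to the $Z_i$ depends only on the signs of finitely many elements of $\K[[x']]$. By induction, there are therefore an arc $\gamma'$ and an element $y$ of the real closed field of Puiseux series over $\K$ such that $Z_i(\gamma',y)$ has the sign of $\phi(Z_i)$ for all $i$. The roots of the polynomials $Z_i(\gamma',\cdot)$ have positive order. We may take $y$ to be a root, a midpoint of two roots, a root plus or minus $\tau$, or $0$. Then $y$ has positive order. Replacing $\tau$ by a power of $\tau$ in $(\gamma',y)$ gives $\gamma$.
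\end{proof}

\section{Main results}\label{sec: main}

\subsection{Finite smoothness}

We first convert an instance into piecewise affine functions. This step is a variant of the reduction in \cite{FK15}, arranged so that a zero can be removed by arbitrarily small multiples of one fixed perturbation.

\begin{lemma}\label{lem: PL}
From an instance one can compute piecewise affine maps $P\colon\R^\ell\to V$ and $\Gamma,W\colon\R^\ell\to\R$ with the following properties. The functions $W$, $W+\Gamma$ and $W+P_i$ are maxima of finitely many rational affine functions, $\Gamma<0$ on $X$, and $P$ has a zero in $X$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item If the instance is not extendable, then every continuous map $X\to V$ sufficiently close to $P$ in the uniform norm has a zero.
\item If the instance is extendable, then there is a compactly supported $\cC^\infty$ map $\eta\colon\R^\ell\to V$ such that, for all small $\theta>0$,
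\begin{equation}\label{eq: eta}
\max\{\Gamma,\ P_1+\theta\eta_1,\dots,P_q+\theta\eta_q\}\ge2\theta\quad\text{on }\R^\ell.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, distances in $\R^\ell$ refer to the maximum norm. Choose a rational $\delta>0$ such that any simplices of $X$ whose closed $\delta$-neighborhoods have a common point have a common point themselves. Every small $\delta$ has this property, and it can be checked by linear programming. The subcomplexes $Y_i:=\{\varphi_i=0\}$ cover $Y$ and have empty intersection. Define
\[
\rho_i:=\max\{0,\delta-\dist(\cdot,Y_i)\},\qquad P_i:=\frac1q\sum_j\rho_j-\rho_i,\qquad\Gamma:=\dist(\cdot,X)-\frac\delta2,
\]
with $\rho_i=0$ if $Y_i=\emptyset$. By the choice of $\delta$, at each point some $\rho_i$ vanishes, and at a vertex outside $Y$ all of them vanish.

The distance to a simplex is a computable maximum of rational affine functions. Differences of such maxima are effectively closed under rational linear combinations, maxima and minima. Write each $P_i$ and $\Gamma$ as such a difference, and let $W$ be the sum of the subtracted terms.

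(a) On $Y_i$ we have $P_i\le-\delta/q$. So any $H$ close to $P$ satisfies $H_i<0$ on $Y_i$, and so does $\varphi-\mathbf 1/q$, where $\mathbf 1=(1,\dots,1)$. These two maps are thus linearly homotopic as maps $Y\to V\setminus\{0\}$. If $H$ had no zero in $X$, radial projection onto $\Sigma_q-\mathbf 1/q$ and the homotopy extension property would give an extension of $\varphi$.

(b) Let $X_\delta$ be the closed $\delta$-neighborhood of $X$. For $\zeta\in X_\delta$, let $S(\zeta)$ be the set of simplices at distance at most $\delta$ from $\zeta$, and choose a point $c(\zeta)$ common to all of them. On a neighborhood of $\zeta$ we have $S(\cdot)\subseteq S(\zeta)$. Take a partition of unity $(\chi_\alpha)$ on $X_\delta$ subordinate to finitely many such neighborhoods, of points $\zeta_\alpha$, and put $\pi:=\sum_\alpha\chi_\alpha c(\zeta_\alpha)$. By convexity, $\pi(\zeta)$ lies in every simplex of $S(\zeta)$. Thus $\pi\colon X_\delta\to X$ is continuous, and $\pi(\zeta)\in Y_i$ whenever $\rho_i(\zeta)>0$.

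Let $\bar\varphi$ extend $\varphi$. The map $\bar\varphi\circ\pi-\mathbf1/q\colon X_\delta\to V$ has no zero, and its $i$-th component is $-1/q$ wherever $\rho_i>0$. By uniform approximation and scaling, we obtain a smooth compactly supported $\eta$ with $\|\eta\|\ge4q$ on $X_\delta$ and $\eta_i<0$ wherever $\rho_i>0$. Then $P^\top\eta=-\sum_i\rho_i\eta_i\ge0$, so $\|P+\theta\eta\|\ge4q\theta$ on $X_\delta$. Since $\|y\|\le2q\max_iy_i$ for $y\in V$, this proves \eqref{eq: eta} on $X_\delta$. Outside $X_\delta$ we have $\Gamma>\delta/2$.
\end{proof}

We now build a convex system from these functions. Fix integers $r\ge2$ and $M\ge2$. The variable is $x=(u,v,s,z)$, where
\[
u\in\R^q,\qquad v\in\R,\qquad s=(s_1,\dots,s_{r-1})\in\R^{r-1},\qquad z=(z_0,z')\in\R\times\R^\ell.
\]
Thus $n=q+\ell+r+1$. We also write $s_0:=z_0$. For a piecewise affine function $\phi$ on $\R^\ell$, put $\phi^\sharp(z):=z_0^2\phi(z'/z_0)$, with value $0$ if $z_0=0$. This operation is linear, and it turns a maximum of affine functions into a maximum of quadratic forms. With a large integer $\Lambda$, let
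\[
\omega(x):=\Lambda(\|s\|^2+\|z\|^2)+W^\sharp(z)-v.
\]
Consider the following functions, which we call \emph{blocks}. Here $\sigma\in\{+,-\}$.
\begin{equation}\label{eq: blocks}
\begin{aligned}
E_\sigma&:=\sigma(u_1+\dots+u_q),\\
F_{\sigma,i}&:=\omega+P_i^\sharp(z)+\sigma\big(q(M-1)u_i+z_0s_{r-1}\big),&&1\le i\le q,\\
G&:=\omega+\Gamma^\sharp(z),\\
A_j&:=\omega/M-s_j,&&0\le j\le r-1,\\
B_j&:=\omega/M+s_j-z_0s_{j-1},&&1\le j\le r-1.
\end{aligned}
\end{equation}
Each block is a maximum of finitely many polynomials of degree at most two, its \emph{pieces}. Two pieces of one block differ by a quadratic form in $z$ alone. In particular, all pieces of a block $Z$ have the same gradient at $0$, which we denote by $a(Z)$. The variables $u,v$ occur only in linear terms. We choose $\Lambda$ so that every piece other than $E_\pm$ has Hessian at least the identity in the variables $(s,z)$.

Let $Q$ be the system formed by all the pieces. It is convex, quadratic and computable from the instance, $r$ and $M$. Every piece other than $E_\pm$ has a negative coefficient of $v$. So $T_0$ consists of the two constraints $E_\pm$, and the weak Slater condition holds.

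\begin{theorem}\label{thm: finite}
Let $\kappa_*:=\sqrt{M^2+1/q}$. Then $\clm Q=\kappa_*$, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item If the instance is not extendable, then every convex $\cC^2$ system $f$ with $j^2f=Q$ has $\clm f=\kappa_*$ or $\clm f=+\infty$.
\item If the instance is extendable, then there is a convex $\cC^r$ system $f$, satisfying the weak Slater condition, with $j^rf=Q$ and $\clm f\le\sqrt{r+2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a system $f$ indexed by the pieces and a block $Z$, we write $\tilde Z$ for the maximum of the corresponding components of $f$.

We prove (a) and the equality $\clm Q=\kappa_*$ together. Thus, either $f=Q$, or the instance is not extendable and $f$ is as in (a) with finite modulus. By Lemma \ref{lem: Slater}(b), we may assume that $\tilde E_\pm=E_\pm$.

\smallskip
\noindent\emph{Step 1: the upper estimate.} Let $d_\sigma$ be the vector with $u=-\sigma\mathbf1/q$, $v=-M$, $s=0$ and $z=0$. Then $\|d_\sigma\|=\kappa_*$ and
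\begin{equation}\label{eq: products}
\begin{array}{c|cccc}
Z&E_{-\sigma},\,F_{\sigma,i},\,A_j,\,B_j&\ F_{-\sigma,i}\ &\ G\ &\ E_\sigma\\ \hline
a(Z)^\top d_\sigma&1&2M-1&M&-1
\end{array}
\end{equation}
A persistent set cannot contain both $E_+$ and $E_-$. Hence $\clm f\le\kappa_*$, by \eqref{eq: certificate} and Theorem \ref{thm: persistent}. For later use we record that, for $1\le j\le r-1$,
\begin{equation}\label{eq: combinations}
d_\sigma=\frac Mq\sum_ia(F_{\sigma,i})+\Big(M^2-M+\frac1q\Big)a(E_{-\sigma})
=\frac{M^2}2\big(a(A_j)+a(B_j)\big)+\frac1q\,a(E_{-\sigma}).
\end{equation}
In both combinations the coefficients are positive and add up to $\kappa_*^2$.

\smallskip
\noindent\emph{Step 2: a balanced point.} Put $z=\varepsilon(1,\zeta)$ with $\zeta\in X$, and let $y=(u,v,s)$ satisfy $\|y\|\le\varepsilon$. All estimates below are uniform as $\varepsilon\downarrow0$. We have $f-Q=o(\varepsilon^2)$ and $\nabla(f-Q)=o(\varepsilon)$, and the differences between pieces of one block do not depend on $y$. Therefore, for each block $Z$,
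\begin{equation}\label{eq: remainder}
\tilde Z-Z=o(\varepsilon^2),\qquad \tilde Z-Z\ \text{ is Lipschitz in $y$ with constant }o(\varepsilon).
\end{equation}
Let $H_i:=\frac12(\tilde F_{+,i}+\tilde F_{-,i})$ and $I_i:=\frac12(\tilde F_{+,i}-\tilde F_{-,i})$. For $y\in V\times\R\times\R^{r-1}$, consider the equations
\begin{equation}\label{eq: balance}
I-\frac{\mathbf 1^\top I}{q}\,\mathbf1=0,\qquad \frac1q\sum_iH_i=0,\qquad \frac{\tilde B_j-\tilde A_j}2=0\quad(1\le j\le r-1).
\end{equation}
Their linear parts are $q(M-1)u$, $-v$ and $s_j$. The remaining terms are continuous in $(y,\zeta)$, of size $O(\varepsilon^2)$, and Lipschitz in $y$ with constant $O(\varepsilon)$. By the contraction principle, \eqref{eq: balance} has a solution $y(\zeta)=O(\varepsilon^2)$ that depends continuously on $\zeta\in X$.

Along this solution, $H_i=\omega+\varepsilon^2P_i(\zeta)+o(\varepsilon^2)$. Since $\sum_iH_i=0=\sum_iP_i$, we get $\omega=o(\varepsilon^2)$. So the continuous maps $\varepsilon^{-2}H\colon X\to V$ converge uniformly to $P$, and they equal $P$ if $f=Q$. In both cases, Lemma \ref{lem: PL} gives a zero of $H$ for every small $\varepsilon$. At the corresponding point $x^*$ there are numbers $e,c_1,\dots,c_{r-1}$ of size $O(\varepsilon^2)$ such that
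\[
E_\pm=0,\qquad\tilde F_{\pm,i}=\pm e\ \ (1\le i\le q),\qquad \tilde A_j=\tilde B_j=c_j\ \ (1\le j\le r-1).
\]
Moreover, the values $\tilde G=\varepsilon^2\Gamma(\zeta)+o(\varepsilon^2)$, $\tilde A_0=-\varepsilon+o(\varepsilon^2)$ and $c_1=-\varepsilon^2/2+o(\varepsilon^2)$ are negative.

\smallskip
\noindent\emph{Step 3: a violation.} We claim that there are a sign $\sigma$, a number $0<\mu=O(\varepsilon^2)$ and a point $x'$, obtained from $x^*$ by changing $s$ by $O(\varepsilon^2)$, with the following property. Up to errors $o(\mu)$, we have at $x'$
\begin{equation}\label{eq: violation}
\tilde F_{\sigma,i}\le\mu,\qquad \tilde A_j,\tilde B_j\le\mu/M,\qquad\tilde F_{-\sigma,i}\le0,\qquad\tilde G\le0,
\end{equation}
with equality either for all $\tilde F_{\sigma,i}$, or for both $\tilde A_j$ and $\tilde B_j$ for some $j\ge1$.

If $\max\{|e|,Mc_1,\dots,Mc_{r-1}\}>0$, take $\mu$ to be this number, $x'=x^*$, and $\sigma$ such that $\sigma e=|e|$.

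Otherwise $e=0$ and all $c_j\le0$. Take $\sigma=+$. We shall change $s$ by at most $3\alpha$ in norm, where $0<\alpha\le\varepsilon^2$ is so small that all blocks negative at $x^*$ stay negative. Such a move changes $\omega$ by $O(\varepsilon^2\alpha)$, because $s=O(\varepsilon^2)$. It changes the remainders in \eqref{eq: remainder} by $o(\varepsilon\alpha)$.
\begin{itemize}
\item If all $c_j<0$, increase $s_{r-1}$ by $\alpha$. Then $\tilde F_{\pm,i}=\pm\varepsilon\alpha+o(\varepsilon\alpha)$, and we take $\mu=\varepsilon\alpha$.
\item If not, let $j$ be the least index with $c_j=0$. Then $j\ge2$ and $c_{j-1}<0$. Decrease $s_{j-1}$ by $2\alpha$ and $s_j$ by $\varepsilon\alpha$. Both $\tilde A_j$ and $\tilde B_j$ become $\varepsilon\alpha+o(\varepsilon\alpha)$. The blocks $\tilde A_{j-1}$ and $\tilde B_{j-1}$ stay negative, and all other blocks change by $o(\varepsilon\alpha)$. We take $\mu=M\varepsilon\alpha$.
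\end{itemize}
This proves the claim.

\smallskip
\noindent\emph{Step 4: the lower estimate.} Put $\beta=\mu/(2M)$. Starting from $x'$, increase $v$ by $\mu$ and then add $\beta d_\sigma$. By \eqref{eq: products}, \eqref{eq: remainder} and \eqref{eq: violation}, every block is at most $\beta+o(\beta)$ at the resulting point. Furthermore, all blocks occurring in one of the two combinations \eqref{eq: combinations} equal $\beta+o(\beta)$ there. Choose a sequence $\varepsilon\downarrow0$ along which the sign, the combination and the pieces attaining the maxima are constant. Lemma \ref{lem: test} gives $\clm f\ge\kappa_*^2/\|d_\sigma\|=\kappa_*$. This proves (a) and $\clm Q=\kappa_*$.

\smallskip
\noindent\emph{Step 5: the system in (b).} Take $\eta$ from Lemma \ref{lem: PL}(b), and define $h(z):=|z_0|^{r+1}\eta(z'/z_0)$, with value $0$ if $z_0=0$. Since $\eta$ has compact support, $h$ is $\cC^\infty$ away from the origin. It is positively homogeneous of degree $r+1$, so it is $\cC^r$ with $j^rh=0$. After multiplication by a cutoff function at a small scale, its components have uniformly small Hessians, and $h$ is unchanged near $0$. Let $f$ be obtained from $Q$ by adding $h_i$ to every piece of $F_{+,i}$ and $F_{-,i}$. Then $f$ is convex and $\cC^r$, satisfies the weak Slater condition, and has $j^rf=Q$. By \eqref{eq: eta} with $\theta=|z_0|^{r-1}$,
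\[
\psi(z):=\max\{\Gamma^\sharp,P_1^\sharp+h_1,\dots,P_q^\sharp+h_q\}(z)\ge2|z_0|^{r+1}\quad\text{for small }z.
\]

Let $x$ be near $0$, with $\|x\|\le1/2$ and $\beta:=f_{\max}(x)>0$. Call a block \emph{active} if its value for $f$ at $x$ is $\beta$. The inequalities $\tilde G\le\beta$ and $\tilde F_{+,i}+\tilde F_{-,i}\le2\beta$ give $\omega+\psi\le\beta$. Hence $\vartheta:=\beta-\omega/M$ satisfies
\begin{equation}\label{eq: theta}
M\vartheta>\beta-\omega\ge2|z_0|^{r+1},
\end{equation}
and in particular $\vartheta>0$. The inequalities $A_j\le\beta$ and $B_j\le\beta$ read
\begin{equation}\label{eq: chain}
s_j\ge-\vartheta\quad(0\le j\le r-1),\qquad s_j\le\vartheta+z_0s_{j-1}\quad(1\le j\le r-1).
\end{equation}

First, $A_j$ and $B_j$ are not both active. Otherwise $z_0s_{j-1}=-2\vartheta$. But both factors lie in $[-\vartheta,1]$, so their product is at least $-\vartheta$.

Second, $E_{-\sigma},F_{\sigma,1},\dots,F_{\sigma,q}$ are not all active. Otherwise $\sum_iu_i=-\sigma\beta$, and averaging the equalities $\tilde F_{\sigma,i}=\beta$ gives $\sigma z_0s_{r-1}=M\beta-\omega=M\vartheta$. By induction, \eqref{eq: chain} gives $|s_j|\le2\vartheta+|z_0|^{j+1}$. Together with \eqref{eq: theta}, this yields the contradiction
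\[
M\vartheta\le\vartheta+|z_0|^{r+1}<\vartheta+M\vartheta/2\le M\vartheta.
\]

Now define a vector $d$ as follows. Its $v$ and $z_0$ components are $-1$. For $j\ge1$, its $s_j$ component is $-1$ if $A_j$ is active and $1$ otherwise. If some $E_{-\sigma}$ is active, choose $i$ with $F_{\sigma,i}$ inactive and let the $u_i$ component be $-\sigma$. All other components are $0$. Then $\|d\|^2\le r+2$, and $a(Z)^\top d\ge1$ for every active block $Z$. By \eqref{eq: certificate} and Theorem \ref{thm: persistent}, $\clm f\le\sqrt{r+2}$.
\end{proof}

\begin{corollary}\label{cor: undecidable}
Fix $2\le k\le r<\infty$. Take as inputs the rational nominal data $p$ of order $k$, in $r+14$ variables, with $\cK^r(p)\ne\emptyset$.
\begin{enumerate}[label=(\alph*)]
\item It is undecidable whether $p$ determines the modulus in class $\cC^r$. In fact, no algorithm halts exactly on the inputs that do.
\item For no constant $c\ge1$ is there an algorithm that returns a rational number $\varrho(p)$ with $\varrho(p)\le\min\cK^r(p)\le c\,\varrho(p)$.
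\end{enumerate}
Both statements remain true if the inputs are restricted to convex quadratic systems.
\end{corollary}

\begin{proof}
Take $q=4$, $\ell=9$ and $M>c\sqrt{r+2}$, with $c=1$ for (a). Regard $Q$ as data of order $k$. By Theorem \ref{thm: finite}, $\cK^r(Q)=\{\kappa_*\}$ if the instance is not extendable. If it is extendable, $\cK^r(Q)$ contains $\kappa_*$ and a number not exceeding $\sqrt{r+2}$. An algorithm as in (a) would therefore enumerate the non-extendable instances. An algorithm as in (b) would decide extendability by the test $\varrho(Q)\le\sqrt{r+2}$. Both contradict Theorem \ref{thm: extension}.
\end{proof}

\subsection{Infinite smoothness}

The perturbation $h$ in Step 5 is in general not of class $\cC^{r+1}$. We now show that, for a given number of variables and constraints, enough smoothness reduces the problem to a finite-dimensional one. The first definition relaxes convexity so that it survives Taylor truncation. The second selects index sets by means of polynomial arcs.

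\begin{definition}\label{def: admissible}
Let $p$ be nominal data of order $k$. A $\cC^{2k}$ map $g$ defined near $0$ is an \emph{admissible extension} of $p$ if
\begin{enumerate}[label=\arabic*.]
\item $j^kg=p$, and $g_t(x)=a_t^\top x$ for $t\in T_0$;
\item there is $c>0$ such that $\nabla^2g_t(x)\succeq-c\|x\|^{2k-2}\,\mathrm{Id}$ for all $t\in T$ and all $x$ near $0$.
\end{enumerate}
For $N\ge2k$, let $\cE_N(p)$ be the set of admissible extensions that are polynomials of degree at most $N$.
\end{definition}

By Taylor's theorem, condition 2 depends only on $j^{2k-1}g$. In particular, $j^Nf\in\cE_N(p)$ whenever $f\in\cS^r(p)$ and $2k\le N\le r$.

\begin{definition}\label{def: arcs}
For a polynomial system $g$, let $\cD_N(g)$ be the family of nonempty sets $D\subseteq T$ with the following property. There are an integer $1\le i\le N$ and a polynomial arc $\gamma\colon\R\to\R^n$ of degree at most $i$, with $\gamma(0)=0$, such that for all small $\tau>0$
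\[
j^i(g_t\circ\gamma)(\tau)=\tau^i\quad(t\in D),\qquad j^i(g_t\circ\gamma)(\tau)\le\tau^i\quad(t\in T).
\]
\end{definition}

For $N=1$, these are the nonempty subsets of the index sets used for linear systems in \cite{CLPT14}.

\begin{lemma}\label{lem: convexify}
Let $g$ be a $\cC^\infty$ admissible extension of $p$. There are $f\in\cS^\infty(p)$ and a polynomial map $\Phi$, with $\Phi(0)=0$ and $\nabla\Phi(0)=\mathrm{Id}$, such that $f=g\circ\Phi$ near $0$. In particular, $\clm f=\max_{D\in\cP(g)}\kappa_D$.
\end{lemma}

\begin{proof}
Take $w$ from \eqref{eq: w} and put $\Phi(x)=x+\Lambda\|x\|^{2k}w$. Then $j^k(g\circ\Phi)=p$, and $g_t\circ\Phi=g_t$ is linear for $t\in T_0$. For $t\notin T_0$ and $x$ in a neighborhood of $0$ depending on $\Lambda$,
\[
\nabla^2(g_t\circ\Phi)=\nabla\Phi^\top\,\nabla^2g_t(\Phi)\,\nabla\Phi+\Lambda\big(\nabla g_t(\Phi)^\top w\big)\nabla^2\|x\|^{2k}\succeq(\Lambda k\,a_t^\top w-2c)\|x\|^{2k-2}\,\mathrm{Id}.
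\]
So for large $\Lambda$, each such function $\phi=g_t\circ\Phi$ is convex on a neighborhood of a ball $\|x\|\le\rho$.

It remains to extend the germ of $\phi$ to a smooth convex function on $\R^n$. Choose $\psi(x)=\Lambda'(\|x\|^2-\rho^2/4)$ with $\Lambda'$ so large that $\psi<\phi-1$ near $0$ and $\psi>\phi+1$ near the boundary of the ball. Let $\chi$ be smooth and convex on $\R$, with $\chi(s)=|s|$ for $|s|\ge1$. Use $\frac12(\phi+\psi+\chi(\phi-\psi))$ in the ball and $\psi$ outside. This function is smooth, and it is convex because $|\chi'|\le1$.

The resulting system $f$ lies in $\cS^\infty(p)$ by Lemma \ref{lem: Slater}(a). Since $\Phi$ is a local diffeomorphism, $\cP(f)=\cP(g)$.
\end{proof}

\begin{theorem}\label{thm: infinite}
From $n$, $m$ and $k\ge1$ one can compute an integer $N\ge2k$ with the following property. Let $p$ be any real nominal data of order $k$, and let $N\le r\le\infty$. Then $\cK^r(p)\ne\emptyset$ if and only if $\cE_{2k}(p)\ne\emptyset$, and in this case
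\begin{align}
\min\cK^r(p)&=\min_{g\in\cE_N(p)}\ \max_{D\in\cD_N(g)}\kappa_D,\label{eq: min}\\
\max\cK^r(p)&=\max_{g\in\cE_{2k}(p)}\ \max_{D\in\cP(g)}\kappa_D.\label{eq: max}
\end{align}
Both values are attained by systems in $\cS^\infty(p)$ that are Nash near $0$. Both are semialgebraic functions of $p$, with computable quantifier-free descriptions. In particular, it is decidable whether rational nominal data determine the modulus in class $\cC^\infty$.
\end{theorem}

\begin{proof}
The criterion for nonemptiness follows from Taylor truncation and Lemma \ref{lem: convexify}. The right-hand sides of \eqref{eq: min} and \eqref{eq: max} involve only polynomials of bounded degree. They are therefore defined by first-order formulas in the coefficients of $p$, and the last two assertions will follow by quantifier elimination.

\smallskip
\noindent\emph{Step 1: the choice of $N$.} For a family $\cB$ of nonempty subsets of $T$, consider the statements
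\begin{itemize}[leftmargin=6em]
\item[$\mathsf A_N(p,\cB)$:] some $g\in\cE_N(p)$ satisfies $\cD_N(g)\cap\cB=\emptyset$;
\item[$\mathsf S_N(p,\cB)$:] some admissible extension $g$ of $p$ is a Nash germ of size at most $N$ and satisfies $\cP(g)\cap\cB=\emptyset$.
\end{itemize}
Both are explicit first-order formulas in the language of ordered fields. For the second one, quantify over the coefficients of the system $\Xi$ in \ref{R: Nash}. Near $0$, the implicit function and its derivatives up to order $2k$ are definable in these coefficients. Thus both statements make sense over any real closed field. We claim that for some $N\ge2k$,
\begin{equation}\label{eq: implication}
\mathsf A_N(p,\cB)\Longrightarrow\mathsf S_N(p,\cB)\qquad\text{for all real $p$ and all }\cB.
\end{equation}
Once this is proved, such an $N$ is found by testing $N=2k,2k+1,\dots$ with Tarski's algorithm.

Suppose that the claim is false. There are finitely many families $\cB$, so one of them admits, for infinitely many $N$, data $p^N$ for which $\mathsf S_N$ fails and $\mathsf A_N$ has a witness $g^N$. For $2k\le N'\le N$, the truncation $j^{N'}g^N$ is a witness for $\mathsf A_{N'}$, and $\mathsf S_{N'}$ fails as well. Let $\K$ be the ultrapower of $\R$ with respect to a nonprincipal ultrafilter on these integers $N$. It is a real closed field. The coefficient sequences of $p^N$ and $g^N$ define data $p$ over $\K$ and a tuple $\hat g\in\K[[x]]^m$. By \L o\'s's theorem, the following holds over $\K$ for every $N'\ge2k$:
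\begin{equation}\label{eq: Los}
j^{N'}\hat g\ \text{ is a witness for }\mathsf A_{N'}(p,\cB),\quad\text{and}\quad\mathsf S_{N'}(p,\cB)\text{ fails}.
\end{equation}

Fix $D\in\cB$ and $t_0\in D$, and consider the conditions
\begin{equation}\label{eq: signs}
\hat g_{t_0}>0,\qquad\hat g_{t_0}-\hat g_t\ge0\quad(t\in T),\qquad\hat g_t-\hat g_{t_0}\ge0\quad(t\in D).
\end{equation}
Suppose that they hold under some homomorphism from $\K[[x]]$ into a real closed field. By Lemma \ref{lem: curve}, they hold along a formal arc $\gamma$. After rescaling $\tau$ by a positive constant, $\hat g_{t_0}\circ\gamma$ has leading term $\tau^i$ for some $i\ge1$. The arc $j^i\gamma$ then shows that $D\in\cD_{N'}(j^{N'}\hat g)$ for $N'\ge\max\{i,2k\}$, contrary to \eqref{eq: Los}. So no such homomorphism exists, and \ref{R: psatz} gives an identity
\begin{equation}\label{eq: identity}
\hat g_{t_0}^{2e}+\sum_j\hat\xi_j^{\,2}\,\Pi_j(\hat g)=0\quad\text{in }\K[[x]],
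\end{equation}
where each $\Pi_j$ is a product of left-hand sides from \eqref{eq: signs}.

Regard the identities \eqref{eq: identity} for all $D\in\cB$, together with $\hat g_t=a_t^\top x$ for $t\in T_0$, as polynomial equations in the unknowns $\hat g$ and $\hat\xi$. By \ref{R: Artin} and \ref{R: Nash}, they have a solution in Nash germs $g,\xi$ over $\K$ with $j^{2k}g=j^{2k}\hat g$. Condition 2 of Definition \ref{def: admissible} depends only on this jet; for Nash germs of a given size, this fact transfers from $\R$ to $\K$. So $g$ is an admissible extension of $p$.

The identities for $g,\xi$ hold at all points near $0\in\K^n$. At a point where $g_t=g_{\max}>0$ for all $t\in D$, the left-hand side of the identity for $D$ would be positive. Hence $\cP(g)\cap\cB=\emptyset$. The germ $g$ has some finite size, which contradicts \eqref{eq: Los}. This proves \eqref{eq: implication}.

\smallskip
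\noindent\emph{Step 2: proof of \eqref{eq: min}.} Let $\kappa$ be its right-hand side. Take $f\in\cS^r(p)$, so that $g=j^Nf\in\cE_N(p)$. For $D\in\cD_N(g)$, apply Lemma \ref{lem: test} along the arc of Definition \ref{def: arcs}, with $\beta=\tau^i$, $c=1$ and any convex weights $\lambda$ supported on $D$. This gives $\clm f\ge\kappa_D$. Hence $\clm f\ge\kappa$.

Conversely, $\mathsf A_N(p,\cB)$ holds for $\cB=\{D:\kappa_D>\kappa\}$. By \eqref{eq: implication} and Lemma \ref{lem: convexify}, some system in $\cS^\infty(p)$ is Nash near $0$ and has modulus at most $\kappa$.

\smallskip
\noindent\emph{Step 3: proof of \eqref{eq: max}.} By Lemma \ref{lem: convexify}, the right-hand side is the modulus of a system in $\cS^\infty(p)$ that is polynomial near $0$. It remains to show that it is at least $\kappa:=\clm f$ for any $f\in\cS^r(p)$. We may assume that $\kappa>0$.

Choose infeasible points $x_\nu'\to0$ realizing the modulus, and let $x_\nu\in L$ be their projections onto $\cF(0)$. Along a subsequence, the set $T':=\{t:f_t(x_\nu)=0\}\supseteq T_0$ is constant, and
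\[
d_\nu:=\frac{x'_\nu-x_\nu}{f_{\max}(x'_\nu)}\to d,\qquad\|d\|=\kappa.
\]
Convexity gives $\nabla f_t(x_\nu)^\top d_\nu\le1$ for $t\in T'$, so $a_t^\top d\le1$ for $t\in T'$. By the weak Slater condition, $d_\nu$ is a nonnegative combination of the vectors $\nabla f_t(x_\nu)$, $t\in T'$ \cite[Theorems 28.2 and 28.3]{Rockafellar70}. Taking the scalar product with $w$ shows that the coefficients with $t\notin T_0$ are bounded. Hence
\[
d\in L^\perp+\cone\{a_t:t\in J\}\quad\text{with }J=T'\setminus T_0.
\]

We may assume that the points $x_\nu$ are either all zero or all nonzero. In the first case, $J\cup T_0=T$. In the second case, we use Carath\'eodory's theorem to shrink $J$, keeping the last inclusion, so that the vectors $a_t$, $t\in J$, are linearly independent modulo $L^\perp$. Define $g\in\cE_{2k}(p)$ by
\[
g_t:=j^{2k}f_t\quad(t\in J\cup T_0),\qquad g_t:=j^{2k}f_t-\|x\|^{2k}\quad(t\notin J\cup T_0).
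\]
There are points $\tilde x_\nu\to0$ at which $g_t=0$ for $t\in J\cup T_0$ and $g_t<0$ for all other $t$. In the first case, take $\tilde x_\nu=0$. In the second case, the restriction of $(g_t)_{t\in J}$ to $L$ is a submersion at $0$, and its value at $x_\nu$ is $o(\|x_\nu\|^{2k})$. So it has a zero $\tilde x_\nu=x_\nu+o(\|x_\nu\|^{2k})$ in $L$. At this zero, $g_t\le-\|x_\nu\|^{2k}+o(\|x_\nu\|^{2k})<0$ for $t\notin J\cup T_0$.

If $\beta_\nu\downarrow0$ fast enough, then at $\tilde x_\nu+\beta_\nu d$ we have $g_t=\beta_\nu a_t^\top d+o(\beta_\nu)$ for $t\in J\cup T_0$, and the other components are still negative. Write $d=\sum_{t\in J\cup T_0}\lambda_ta_t$ with $\lambda\ge0$. Apply Lemma \ref{lem: test}, with $c=\|d\|^2$, to the convex system given by Lemma \ref{lem: convexify} and the points $\Phi^{-1}(\tilde x_\nu+\beta_\nu d)$. We obtain $\max_{D\in\cP(g)}\kappa_D\ge\|d\|=\kappa$.
\end{proof}

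Together, Corollary \ref{cor: undecidable} and Theorem \ref{thm: infinite} give the announced classification.

\begin{corollary}
Let $2\le k\le r\le\infty$, with $k$ finite. There is an algorithm that decides whether rational nominal data of order $k$ determine the calmness modulus in class $\cC^r$ if and only if $r=\infty$. The same holds for the computation of the best lower estimate $\min\cK^r(p)$.
\end{corollary}

\subsection{Illustrative examples}

In the first system of \eqref{eq: first example}, the only persistent set is $\{1\}$. In the second, the points $(0,\varepsilon)$ show that $\{2\}$ is persistent. Since $\kappa_{\{1\}}=1$ and $\kappa_{\{2\}}=\kappa_{\{1,2\}}=2$, their common second-order data have $\cK^r=\{1,2\}$ for every $r\ge2$.

Curved arcs are needed even for quadratic systems. Let $f_1=x_1+3x_2^2$ and $f_2=\frac12x_1+2x_2^2$. Along the tangent line $x_1=0$, the first constraint has the larger second derivative, so the selection rule of \cite{Camacho26} yields the value $1$. Along the parabola $(-6\tau^2,\sqrt2\,\tau)$, however, $f_1=0$ and $f_2=\tau^2$. Thus $\{2\}\in\cD_2(f)$. By Lemma \ref{lem: test}, every convex $\cC^2$ system with these data has modulus $2$.

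Finally, consider the simplest topological obstruction. Take $q=2$, $\ell=1$ and $r=2$, so that $Q$ has six variables. Let $X=[-2,2]$ with vertices $-2,0,2$, let $Y=\{-2,2\}$, and put $\varphi(-2)=(1,0)$ and $\varphi(2)=(0,1)$. We may take $\delta=1/2$. The instance is not extendable, because $X$ is connected. Hence $\cK^2(Q)=\{\sqrt{M^2+1/2}\}$.

For $c\in\{-\frac12,\frac12\}$, choose a smooth compactly supported $\eta=(\eta_1,-\eta_1)$ with $\eta_1=8$ on $[-\frac52,c-\frac14]$ and $\eta_1=-8$ on $[c+\frac14,\frac52]$. Then \eqref{eq: eta} holds outside the interval $|\zeta-c|<\frac14$. Step 5 of the proof of Theorem \ref{thm: finite} produces a system in $\cS^2(Q)$ for which index sets with $\kappa_D>2$ can be active, at infeasible points near $0$, only where $z_0\ne0$ and $|z_1/z_0-c|<\frac14$. The two choices of $c$ give disjoint regions. So the nominal data force the large modulus without fixing the ratio $z_1/z_0$ at which it occurs.

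\section{Conclusion}\label{sec: conclusion}

For convex systems of finite smoothness, the nominal data of order $k\ge2$ that determine the calmness modulus cannot be recognized algorithmically, and the best lower estimate cannot be approximated within a constant factor. For $\cC^\infty$ systems, formulas \eqref{eq: min} and \eqref{eq: max} give the best estimates of every order, and the data determine the modulus exactly when the two values agree.

Three limits of these results should be noted. First, in Corollary \ref{cor: undecidable} the dimension is fixed but the number of constraints is not. The corollary excludes any effective family of formulas, and does not exclude a separate formula for each fixed size. Second, the systems \eqref{eq: blocks} contain one linear equation, written as two inequalities. The proof depends on it, and no undecidability is claimed under the ordinary Slater condition. Third, the integer $N$ in Theorem \ref{thm: infinite} is computable, but our argument gives no explicit bound for it. It remains open to find such a bound, and to find the least dimension in which the $\cC^2$ problem is undecidable, which is at most $16$.

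\end{document}
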